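# What the Inverse Predictive Loss Discards: Contrastive Learning as Near-Optimal Task-Agnostic Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

To discard task-irrelevant information, Tsai et al. (2021) add to the contrastive objective an *inverse predictive* loss, the squared distance between the embeddings of two views. We ask whether the resulting representation is minimal in any precise sense. In the large-batch limit, we show that sampling a neighbor from the learned softmax is a nearly optimal task-agnostic code, for every data distribution. With penalty weight $\lambda$, this code predicts every function of the input with at most $1+\lambda$ times the squared error of the second view. It also carries no more information than any code that achieves the factor $\lambda/2$. The first factor is sharp, and the second is sharp up to an additive $1$. As a consequence, the objective can close the "fixed compression gap" $I(X;S|T)$, however large it is. For a shared encoder, we bound the dimension of the optimum by the number of canonical correlations above $\lambda/(1+\lambda)$, and we show that independent factors occupy orthogonal subspaces. We also give downstream guarantees for finite batches and normalized embeddings.

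## 1 Introduction

In the multi-view account of self-supervised learning (SSL), an input $X$ and a signal $S$ are redundant for an unknown task $T$. Tsai et al. (2021) propose to maximize $I(Z_X;S)$ and then minimize $H(Z_X|S)$. They conclude that the representation $Z_X$ keeps an irreducible amount $I(X;S|T)$ of task-irrelevant information. In practice they optimize a surrogate, the contrastive objective $\mathrm L_{CL}$ plus a multiple of $\mathrm L_{IP}=-\mathbb E\|Z_X-Z_S\|^2$. They report that the second term helps, and that performance is sensitive to its weight.

The surrogate is far from the ideal objective. It has no rate term, and a deterministic encoder can shrink distances without forgetting anything. We therefore ask:

> *What does $\mathrm L_{CL}+\lambda_{IP}\mathrm L_{IP}$ itself discard, and could another method safely discard more?*

Our first contribution answers this question. The objective is dual to the problem of finding the least informative pair of views under which every redundant feature stays redundant. From this we prove that the learned softmax competes in rate with **all** deterministic and stochastic encoders, up to a factor of about two in distortion. The task-irrelevant information it retains is controlled by a conditional maximal correlation, and can be small when $I(X;S|T)$ is arbitrarily large.

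Our second contribution is the exact structure of the optimum when both views share an encoder. Its dimension is bounded by a spectral count, it splits over independent factors, and it deletes weakly shared factors exactly. No result assumes that the critic can represent the true density ratio.

Our statements concern population objectives and unrestricted encoders. We do not analyze training dynamics or sample complexity.

## 2 A Rate–Distortion View of the Composite Objective

**Notations.** $X$, $S$ and $T$ take finitely many values, and logarithms are natural. No bound depends on the alphabet sizes of $X$ and $S$. Their joint law $P$ has positive marginals and a connected bipartite support graph. Equivalently, their maximal correlation is below $1$.

A *coupling* is a law $Q$ with marginals $P_X$ and $P_S$, and $I(Q)$ is its mutual information. For scalar or vector functions, put
$$D_Q(f,g)=\mathbb E_Q\|f(X)-g(S)\|^2,\qquad \operatorname{mmse}(f|U)=\mathbb E\|f(X)-\mathbb E[f(X)|U]\|^2 .$$
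A *code* is any random variable $U$ generated from $X$ and independent randomness. $P_e(U)$ is the Bayes error of predicting $T$ from $U$. All proofs are in the appendices.

### 2.1 Redundant Tasks and Sufficient Codes

**Assumption 1** (Multi-view redundancy; Sridharan & Kakade, 2008). $I(X;T|S)\le\epsilon_{\rm info}$ and $I(S;T|X)\le\epsilon_{\rm info}$.

Tsai et al. state only the first inequality. The second is automatic if $T$ is a label of the input, meaning $T\perp S\mid X$, or if the views are exchangeable given $T$. Without it, $T=S$ would be an admissible task, and no shared information could be dropped.

**Definition 1** (Sufficient codes and the optimal rate). A code $U$ is *$\kappa$-sufficient* if
$$\operatorname{mmse}(a|U)\le\kappa\,\operatorname{mmse}(a|S)\quad\text{for every }a:\mathcal X\to\mathbb R .$$
Let $R(\kappa)$ be the infimum of $I(X;U)$ over such codes.

A sufficient code must serve all tasks at once, with an error proportional to each task's failure of redundancy. For $\kappa>1$, it may ignore features that $S$ predicts poorly.

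This class of codes includes those defined by the corresponding information inequality. If $I(X;T|U)\le\kappa I(X;T|S)$ for all binary labels $T$ of the input, then $U$ is $\kappa$-sufficient (Appendix A).

### 2.2 The Composite Objective Learns a Minimal Sufficient Code

Write $Z_X=f(X)$ and $Z_S=g(S)$, with no restriction on the dimension. We take the composite objective of Tsai et al. with an identity projection head, no forward predictive term, and batch size tending to infinity:
$$\mathcal L_\lambda=\mathbb E_P\,k(X,S)-\mathbb E_X\log\mathbb E_{S'\sim P_S}e^{k(X,S')}-\frac\lambda2D_P(f,g),\qquad k(x,s)=\langle f(x),g(s)\rangle+b(s).$$
Here $\lambda=2\lambda_{IP}/\lambda_{CL}$, and $\lambda>0$ unless stated otherwise. The bias $b$ does not change the supremum (Appendix A). We include it so that the supremum is attained.

The encoders define a *retrieval law*
$$Q_{f,g,b}(x,s)=P_X(x)\,\frac{P_S(s)e^{k(x,s)}}{\mathbb E_{S'}e^{k(x,S')}} .$$
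This is the law of an input together with a soft nearest neighbor drawn from a large bank of signals.

**Theorem 1** (The least informative coupling that preserves redundancy). *Let $\mathcal Q_\lambda$ be the set of couplings $Q$ such that*
$$D_Q(a,a')\le(1+\lambda)D_P(a,a')\quad\text{for all }a:\mathcal X\to\mathbb R,\ a':\mathcal S\to\mathbb R. \tag{1}$$
*Then*
$$V(\lambda):=\max\mathcal L_\lambda=\min_{Q\in\mathcal Q_\lambda}I(Q).$$
*The minimizer $Q_\lambda$ is unique, and all $f,g,b$ satisfy*
$$\mathrm{KL}(Q_\lambda\|Q_{f,g,b})\le V(\lambda)-\mathcal L_\lambda(f,g,b).$$

Thus every maximizer has retrieval law $Q_\lambda$, and near-maximizers have nearly that law. Let $U_\lambda\sim Q_\lambda(\cdot|X)$ be the retrieved neighbor. It depends on $X$ only through $Z_X$, and it reads the representation at the resolution that the loss uses. Our main result compares it with every other code.

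**Theorem 2** (Minimal and sufficient, up to a factor of about two). *The code $U_\lambda$ is $(1+\lambda)$-sufficient. Every $(\lambda/2)$-sufficient code $U$ satisfies*
$$I(X;U_\lambda)\le I(S;U)\le I(X;U).$$
*In particular,*
$$R(1+\lambda)\ \le\ I(X;U_\lambda)=V(\lambda)\ \le\ R(\lambda/2).$$
*For each $\lambda>0$, the last display fails for some $P$ if $1+\lambda$ is decreased, or if $\lambda/2$ is replaced by $\lambda/2+1$.*

The comparison holds for each distribution separately, and the competitor may be designed with full knowledge of $P$. The weight $\lambda$ thereby acquires an operational meaning: $1+\lambda$ is the factor by which downstream squared errors may grow.

### 2.3 Task-Relevant and Task-Irrelevant Information

**Theorem 3** (Task-relevant information and Bayes error). *Under Assumption 1, let $\eta=4(1+\lambda)\epsilon_{\rm info}$. Then*
$$\sqrt{P_e(U_\lambda)}\le\sqrt{P_e(X)}+2\sqrt\eta .$$
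*If $\eta\le1$, then also*
$$I(X;T)-I(U_\lambda;T)\le2\eta\Big(2+\log\frac{|T|}{\eta}\Big),$$
*where $|T|$ is the number of classes. Both bounds hold with $Z_X$ in place of $U_\lambda$.*

Next, let $\rho_T$ be the largest, over $t$, of the maximal correlation between $X$ and $S$ given $T=t$. Suppose $\rho_T<1$, and put $\lambda_T=2/(1-\rho_T^2)$.

**Theorem 4** (Closing the compression gap). *Let $\ell=I(X;T)-I(U_\lambda;T)$. If $\lambda>\lambda_T$, then every maximizer satisfies*
$$I(U_\lambda;X|T)\le\ell,\qquad \mathbb E\|Z_X-\mathbb E[Z_X|T]\|^2\le\frac{\lambda_T}{\lambda-\lambda_T}\,\ell .$$

In words, the irrelevant information kept is at most the relevant information lost, which Theorem 3 bounds. The quantity $I(X;S|T)$ does not appear. It adds up over independent nuisance factors, whereas $\rho_T$ is only their maximum. The second inequality shows that the embeddings themselves concentrate at their class means.

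### 2.4 The Geometry of a Shared Encoder

Now let $\mathcal X=\mathcal S$ and impose $g=f$. Assume that $P$ is symmetric and that the operator
$$(Ka)(x)=\mathbb E[a(S)|X=x]$$
is positive semidefinite on $L^2(P_X)$. This holds whenever the views are two independent augmentations of one example. Let $\rho_1\ge\rho_2\ge\dots\ge0$ be the eigenvalues of $K$ on mean-zero functions. These are the nonlinear canonical correlations.

**Theorem 5** (Dimension, factorization and sufficiency). *Let $\lambda>0$, or let $\lambda=0$ and $P$ have full support. The optimal shared encoder exists and is unique up to rigid motions. Moreover:*

1. *The affine span of $Z_X$ has dimension at most $\#\{i:\rho_i>\lambda/(1+\lambda)\}$. The encoder is constant exactly when this count is zero.*
2. *If $(X,S)$ is a product of independent pairs satisfying the same hypotheses, the optimal encoder is the concatenation of their optimal encoders.*
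3. *If $\lambda=0$, then $Z_X$ is a minimal sufficient statistic of $X$ for $S$.*
4. *If $\lambda\ge1$, the encoder is also optimal among separate encoders, so Theorems 1–4 apply to it.*

By parts 1 and 2, an independent factor is deleted exactly when its maximal correlation is at most $\lambda/(1+\lambda)$, whatever its mutual information. Parts 1 and 3 apply to plain contrastive learning. If the views are i.i.d. given an $r$-valued latent variable, the optimum uses at most $r-1$ dimensions and is still sufficient. This holds even when its critic cannot match the density ratio.

The next result explains why Theorem 2 measures information through $U_\lambda$.

**Proposition 1** (At infinite precision, compression is generically all or nothing). *Fix $\lambda>0$ and $P_X$. For Lebesgue-almost every $P$ as above, the optimal shared encoder is either constant or injective.*

### 2.5 Finite Batches and Normalized Embeddings

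Implementations use a batch of size $n\ge2$ and embeddings with $\|f\|^2=\|g\|^2=\beta$, where $\beta$ is the inverse temperature. Let $(X,S_1)\sim P$, and let $S_2,\dots,S_n$ be independent draws from $P_S$. The objective is
$$\mathcal L^{n,\beta}_\lambda=\mathbb E\log\frac{e^{\langle f(X),g(S_1)\rangle}}{\frac1n\sum_{j=1}^ne^{\langle f(X),g(S_j)\rangle}}-\frac\lambda2D_P(f,g).$$

**Theorem 6** (Guarantees for the deployed objective). *Let $\lambda\ge0$, and let $B$ be the maximum of $\mathcal L^{n,\beta}_\lambda$ over all dimensions. Then $B\le I(X;S)$, and*
$$B\le R\big((\lambda-1)/2\big)\quad\text{if }\lambda>1 .$$
*Under Assumption 1, every maximizer $Z_X$ satisfies the bounds of Theorem 3 with*
$$\eta=4(1+\lambda)\epsilon_{\rm info}+\frac{2B}\beta+\frac{2(B+\log2)}{\log n}.$$
*The same holds for a shared encoder if the views are exchangeable given $T$.*

For $\lambda\ge1+\lambda_T$ we get $B\le I(X;T)\le\log|T|$, by (4) in Appendix B. The temperature and batch size that suffice then depend on the number of classes, and not on the total information shared by the views.

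## 3 Controlled Examples

**Example I – One shared bit.** Let $X$ and $S$ be uniform signs with correlation $\rho\in[0,1)$. Put
$$q=\big((1+\lambda)\rho-\lambda\big)_+,\qquad \phi(m)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}.$$
A sign with mean $m$ has entropy $\log2-\phi(m)$.

The encoders $f(x)=g(x)=x\sqrt{\operatorname{artanh}q}$ have a retrieval law with correlation $q$. They satisfy the optimality conditions (3) of Appendix A, so $V(\lambda)=\phi(q)$.

For any code, let $m=\mathbb E[X|U]$. Then $I(X;U)=\mathbb E\phi(m)$ and $\operatorname{mmse}(X|U)=1-\mathbb Em^2$. Since $\phi$ is convex and increasing in $m^2$, a symmetric bit flip is the optimal code, and
$$R(\kappa)=\phi\Big(\sqrt{(1-\kappa(1-\rho^2))_+}\Big).$$
Hence, when $q>0$, we have $V(\lambda)=R(\kappa)$ precisely at
$$\kappa=(1+\lambda)\frac{1+q}{1+\rho}.$$
This tends to $1+\lambda$ as $\rho\uparrow1$. As $\rho\downarrow\lambda/(1+\lambda)$, it tends to $(1+\lambda)^2/(1+2\lambda)<\lambda/2+1$. These limits prove both sharpness claims in Theorem 2.

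**Example II – A label and many nuisances.** Take independent bit pairs as in Example I. The first has correlation $\rho$, and $T=X_1$. Arbitrarily many others have correlation $\rho'\in(0,\rho)$, so $I(X;S|T)$ is arbitrarily large. By Theorem 5, the shared encoder is a one-to-one function of $T$ alone exactly when
$$\frac{\rho'}{1-\rho'}\le\lambda<\frac{\rho}{1-\rho}.$$
Below this window it keeps every bit, and above it the encoder collapses. This is one mechanism for sensitivity to $\lambda_{IP}$.

**Example III – Sharing the encoder matters.** Let $\mathcal X\subset(-1,1)\setminus\{0\}$ be finite and symmetric. Let $T$ be a uniform sign, and draw the two views independently from $P(x|T)=(1+Tx)/|\mathcal X|$. The density ratio is $1+xs$, so only one canonical correlation is nonzero. At $\lambda=0$, the shared optimum is one-dimensional and sufficient.

Optimal separate encoders must instead reproduce $\log(1+xs)$, up to a matrix of rank two. The functions $x\mapsto\log(1+xs)$ have distinct singularities and are therefore linearly independent on $(-1,1)$. The dimension required is thus unbounded over choices of $\mathcal X$.

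## 4 Related Work

Tosh et al. (2021) prove downstream guarantees under multi-view redundancy. Lin & Mei (2025) bound an encoder's failure of sufficiency by its excess contrastive risk, including the approximation error of the critic. These results bound what is lost. They do not compare the information kept with an optimal rate.

The closest compression result is due to Dubois et al. (2021). They determine the rate needed for all tasks that are exactly invariant under a known equivalence relation, and they train with an explicit entropy bottleneck. With connected, overlapping augmentations, only constant features are exactly invariant. Theorem 2 covers this setting and needs no rate term. Federici et al. (2020) penalize information explicitly, and Tian et al. (2020) advocate views that share as little as the task permits. Theorem 1 shows that the inverse predictive loss constructs such a pair of views for all redundant tasks at once.

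Spectral descriptions of the optimum are known for the spectral contrastive loss (HaoChen et al., 2021) and for linear encoders (Nakada et al., 2023; Kamai et al., 2026). Jing et al. (2022) study dimensional collapse through linear training dynamics. The weight on alignment is studied by Wang & Isola (2020), and Zhao et al. (2026) compare it with the gain from a nuisance channel. Theorem 5 concerns the global optimum of the softmax loss over all encoders.

Several of our tools are established. Theorem 1 is a form of regularized maximum-entropy duality (Dudík et al., 2007). It is close to nuclear-norm-penalized inverse optimal transport (Dupuy et al., 2019), and Shi et al. (2023) connect inverse transport with contrastive learning. Embeddings arise as semidefinite multipliers in Sun et al. (2006). The factor two caused by posterior resampling appears in Blau & Michaeli (2019). To our knowledge, the comparison with all codes in Theorem 2, its consequences, and the structure in Theorem 5 are new.

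## 5 Conclusion

The inverse predictive loss makes contrastive learning solve a task-agnostic compression problem, up to a factor of about two in distortion. It removes weakly shared information even when there is a great deal of it. For finite batches we have proved downstream guarantees only. Whether the dimension bound and the factorization have exact finite-batch analogues remains open.

## A Proofs for Theorems 1 and 2

**The bias is free.** Append the coordinate $M$ to $f$ and the coordinate $M+b/M$ to $g$. The inner product gains $M^2+b(s)$, and the penalty changes by $O(M^{-2})$. For a shared encoder, appending $M+b/M$ adds $M^2+b(x)+b(s)+O(M^{-2})$. Terms depending only on $x$ cancel in the objective. Letting $M\to\infty$ shows that the supremum is the same with or without a bias.

**Proof of Theorem 1.** Let $Q=Q_{f,g,b}$, and let $Q'$ be any coupling. Since $P$ and $Q'$ have the same marginals,
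$$\mathbb E_Pk-\mathbb E_{Q'}k=\tfrac12\big(D_{Q'}(f,g)-D_P(f,g)\big).$$
Also $\mathbb E_{Q'}k-\mathbb E_X\log\mathbb E_{S'}e^k=I(Q')-\mathrm{KL}(Q'\|Q)$. Therefore
$$\mathcal L_\lambda(f,g,b)=I(Q')-\mathrm{KL}(Q'\|Q)-\tfrac12\big[(1+\lambda)D_P(f,g)-D_{Q'}(f,g)\big]. \tag{2}$$

*Existence.* The objective depends on $f$ and $g$ only through their joint Gram matrix, so dimension $|\mathcal X|+|\mathcal S|$ suffices. A common translation of $f$ and $g$ can be absorbed into $b$, and constants in $b$ cancel. We may thus normalize $\mathbb Ef(X)=0$ and $\max b=0$.

On the nonempty set $\{\mathcal L_\lambda\ge0\}$, identity (2) with $Q'=P$ gives $\lambda D_P(f,g)\le2I(P)$. Connectedness then bounds $f$ and $g$. Consequently $0\le\mathcal L_\lambda\le C+\mathbb Eb(S)$ for a constant $C$, which bounds $b$. The set is compact, so a maximizer exists.

*Optimality conditions.* At a maximizer, the derivative in $b$ vanishes, which says that $Q$ is a coupling. Append coordinates $\sqrt t\,a$ and $\sqrt t\,a'$ to $f$ and $g$. The derivative at $t=0^+$ is
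$$\mathbb E_P[aa']-\mathbb E_Q[aa']-\tfrac\lambda2D_P(a,a')=\tfrac12\big[D_Q(a,a')-(1+\lambda)D_P(a,a')\big],$$
and it must be nonpositive. Rescaling $(f,g)$ by $\sqrt t$ and differentiating at $t=1$ gives the same expression for $(f,g)$, which must vanish. Thus
$$Q\in\mathcal Q_\lambda,\qquad D_Q(f,g)=(1+\lambda)D_P(f,g). \tag{3}$$

*Duality.* Whenever (3) holds, (2) with $Q'=Q$ gives $\mathcal L_\lambda=I(Q)$. For arbitrary $f,g,b$ and any $Q'\in\mathcal Q_\lambda$, summing (1) over coordinates in (2) gives
$$\mathcal L_\lambda(f,g,b)\le I(Q')-\mathrm{KL}(Q'\|Q_{f,g,b}).$$
These two facts prove equality of the values, uniqueness of the minimizer, and the KL bound. They also show that (3) is sufficient for optimality. ∎

**Lemma 1** (Codes give feasible couplings). *If $U$ is $\kappa$-sufficient, there is $Q\in\mathcal Q_{2\kappa}$ with $I(Q)\le I(S;U)$.*

*Proof.* Draw $S'\sim P_{S|U}$, independently of $(X,S)$ given $U$. The law $Q$ of $(X,S')$ is a coupling, and data processing gives $I(Q)\le I(S';U)=I(S;U)$.

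Fix $a$ and $a'$. Put $\tilde a=Ka'$, where $(Ka')(x)=\mathbb E[a'(S)|X=x]$. Since $U\perp S\mid X$,
$$\begin{aligned}
D_Q(a,a')-D_P(a,a')&=2\,\mathbb E\operatorname{Cov}\big(a(X),a'(S)\mid U\big)\\
&=2\,\mathbb E\operatorname{Cov}\big(a(X),\tilde a(X)\mid U\big)\\
&\le\operatorname{mmse}(a|U)+\operatorname{mmse}(\tilde a|U)\\
&\le\kappa\big[\operatorname{mmse}(a|S)+\operatorname{mmse}(\tilde a|S)\big].
\end{aligned}$$
The first term in brackets is at most $D_P(a,a')$. For the second, use $L^2$ norms and expand $\|a'-K^*Ka'\|^2\ge0$ to obtain
$$\operatorname{mmse}(\tilde a|S)=\|Ka'\|^2-\|K^*Ka'\|^2\le\|a'\|^2-\|Ka'\|^2 .$$
The right side equals $\mathbb E\operatorname{Var}(a'(S)|X)$, which is at most $D_P(a,a')$. Hence $D_Q(a,a')\le(1+2\kappa)D_P(a,a')$. ∎

**Proof of Theorem 2.** Given $a$, take $a'(s)=\mathbb E_P[a(X)|S=s]$ in (1). Then
$$\operatorname{mmse}(a|U_\lambda)\le D_{Q_\lambda}(a,a')\le(1+\lambda)\operatorname{mmse}(a|S).$$
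For a $(\lambda/2)$-sufficient $U$, Theorem 1 and Lemma 1 give $I(X;U_\lambda)=V(\lambda)\le I(S;U)$. Data processing gives $I(S;U)\le I(X;U)$. Sharpness was shown in Example I. ∎

**The claim after Definition 1.** For small $t$, generate a sign $T$ from $X$ with $\mathbb E[T|X]=t\,a(X)$. With $\phi$ as in Example I,
$$I(X;T|U)=\mathbb E\phi(ta(X))-\mathbb E\phi\big(t\,\mathbb E[a(X)|U]\big)=\tfrac{t^2}2\operatorname{mmse}(a|U)+O(t^4).$$
The same expansion holds with $S$ in place of $U$. Divide by $t^2$ and let $t\to0$.

## B Proofs for Theorems 3 and 4

Define unit vectors $u(x)=\big(\sqrt{P(t|X=x)}\big)_t$ and $v(s)=\big(\sqrt{P(t|S=s)}\big)_t$. Recall that $\|\sqrt p-\sqrt q\|^2\le\mathrm{KL}(p\|q)$. Under Assumption 1, both $u(X)$ and $v(S)$ are therefore within $\sqrt{\epsilon_{\rm info}}$ of $\sqrt{P(\cdot|X,S)}$ in $L^2$. Hence
$$D_P(u,v)\le4\epsilon_{\rm info}.$$

**Lemma 2** (From posteriors to errors). *If an $\mathcal S$-valued code $U$ satisfies $\mathbb E\|u(X)-v(U)\|^2\le\eta$, then both bounds of Theorem 3 hold for $U$.*

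*Proof.* Let $\hat t$ maximize $v_t(U)$, and let $t^*$ maximize $u_t(X)$. Write $u_{-t}$ for $u$ with coordinate $t$ deleted. Then
$$\|u_{-\hat t}\|\le\|v_{-\hat t}\|+\|u-v\|\le\|v_{-t^*}\|+\|u-v\|\le\|u_{-t^*}\|+2\|u-v\|.$$
We have $\mathbb E\|u_{-\hat t}\|^2=\Pr(\hat t\ne T)$ and $\mathbb E\|u_{-t^*}\|^2=P_e(X)$. Minkowski's inequality gives the first bound.

For the second bound we may assume $\eta>0$, since the case $\eta=0$ follows by a limit. We use the standard inequality
$$x^2\log\frac{x^2}{y^2}-x^2+y^2\le2(x-y)^2\Big(1+\log_+\frac xy\Big),\qquad x\ge0,\ y>0 .$$
To check it, take $y=1$ and subtract the left side from the right. For $x\le1$, the difference has derivative $4(x-1-x\log x)\le0$ and vanishes at $1$. For $x\ge1$, the bound $\log x\le(x-1/x)/2$ shows that the difference is at least $(x-1)^3/x$.

Put $y_t=\mathbb E[u_t(X)|U]+\sqrt{\eta/|T|}$. Then $\mathbb E\|u(X)-y\|^2\le2\eta$ and $u_t/y_t\le\sqrt{|T|/\eta}$. Among functions of $U$, the choice $y_t^2=P(t|U)$ minimizes the expectation below and makes it equal to $I(X;T|U)$. Thus
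$$I(X;T|U)\le\mathbb E\sum_t\Big[u_t^2\log\frac{u_t^2}{y_t^2}-u_t^2+y_t^2\Big]\le2\eta\Big(2+\log\frac{|T|}\eta\Big).$$
Finally, $I(X;T|U)=I(X;T)-I(U;T)$ because $U$ is a code. ∎

**Proof of Theorem 3.** By (1), $D_{Q_\lambda}(u,v)\le4(1+\lambda)\epsilon_{\rm info}$. Apply Lemma 2. The bounds pass to $Z_X$ because $U_\lambda$ is generated from $Z_X$. ∎

**Proof of Theorem 4.** For every $a$, the definition of $\rho_T$ gives
$$\operatorname{mmse}(a|S)\ge\operatorname{mmse}(a|S,T)\ge(1-\rho_T^2)\operatorname{mmse}(a|T).$$
A posterior sample $\hat T\sim P_{T|X}$ is a code, and $(X,\hat T)$ has the law of $(X,T)$. So $\hat T$ is $(\lambda_T/2)$-sufficient, and Theorem 2 yields
$$V(\lambda_T)\le R(\lambda_T/2)\le I(X;T). \tag{4}$$

Evaluate $\mathcal L_{\lambda_T}$ at a maximizer of $\mathcal L_\lambda$. By (4),
$$V(\lambda)+\tfrac{\lambda-\lambda_T}2D_P(f,g)\le I(X;T).$$
Substituting $V(\lambda)=I(U_\lambda;X)=I(U_\lambda;T)+I(U_\lambda;X|T)$ gives
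$$I(U_\lambda;X|T)+\tfrac{\lambda-\lambda_T}2D_P(f,g)\le\ell .$$
Both claims follow, since $\operatorname{mmse}(f|T)\le\frac{\lambda_T}2\operatorname{mmse}(f|S)\le\frac{\lambda_T}2D_P(f,g)$. ∎

## C Proofs for Theorem 5 and Proposition 1

**Duality with a shared encoder.** The proof of Theorem 1 applies with $g=f$, provided that (1) is required only for $a'=a$. Every retrieval law now satisfies
$$\|f(x)-f(s)\|^2=\log\frac{Q(x,x)Q(s,s)}{Q(x,s)Q(s,x)}. \tag{5}$$

Only the existence argument used $\lambda>0$. If $\lambda=0$, then $\mathcal L_0=I(P)-\mathrm{KL}(P\|Q)$. When $P$ has full support, $Q$ is therefore bounded below on $\{\mathcal L_0\ge0\}$, and (5) bounds $f$. Existence follows as before.

The optimal $Q$ is unique, so (5) determines $f$ up to rigid motions. The transpose of $Q$ is feasible and has the same information, so $Q$ is symmetric. Hence
$$Q(x,s)=P_X(x)P_X(s)\,w(x)w(s)\,e^{\langle f(x),f(s)\rangle}$$
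for a positive function $w$. The marginal constraint shows that $w(x)$ depends only on $f(x)$.

Let $A$ be the conditional expectation operator of $Q$. The exponential kernel is strictly positive definite on distinct points. Thus $0\preceq A\preceq I$, the operator $A$ is positive definite on functions of $Z_X$, and it vanishes on their orthogonal complement. Conditions (3) become
$$N:=A+\lambda I-(1+\lambda)K\succeq0,\qquad Nf_j=0\ \text{ for every coordinate }f_j. \tag{6}$$
Also $N\mathbf 1=0$.

**Part 1.** Let $E$ be the span of the centered coordinates of $f$. Its dimension is the affine dimension of $Z_X$. For nonzero $a\in E$, (6) gives
$$\big\langle a,((1+\lambda)K-\lambda I)a\big\rangle=\langle a,Aa\rangle>0 .$$
The Courant–Fischer theorem gives the dimension bound. Conversely, if $f$ is constant, then $A$ vanishes on mean-zero functions, and $N\succeq0$ forces $\rho_1\le\lambda/(1+\lambda)$.

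**Part 2.** By induction it suffices to treat two factors. Concatenate their optimal encoders and add their biases. The retrieval law is $Q_1\otimes Q_2$, and the equality in (3) holds by additivity. By (6),
$$0\preceq(1+\lambda)K_i\preceq A_i+\lambda I .$$
Consequently
$$\begin{aligned}
(1+\lambda)^2K_1\otimes K_2&\preceq(A_1+\lambda I)\otimes(A_2+\lambda I)\\
&=(1+\lambda)(A_1\otimes A_2+\lambda I)-\lambda(I-A_1)\otimes(I-A_2)\\
&\preceq(1+\lambda)(A_1\otimes A_2+\lambda I).
\end{aligned}$$
So $Q_1\otimes Q_2$ is feasible, and the concatenation is optimal.

**Part 3.** At $\lambda=0$ we have $0\preceq K\preceq A$. The range of $K$ is thus contained in the range of $A$, which consists of functions of $Z_X$. Hence $P(\cdot|X)$ is a function of $Z_X$, which is sufficiency.

For minimality, suppose $P(\cdot|x)=P(\cdot|x')$. Since $Af=Kf$ by (6), we have $Af(x)=Af(x')$. The symmetrized KL divergence between $Q(\cdot|x)$ and $Q(\cdot|x')$ equals
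$$\langle f(x)-f(x'),Af(x)-Af(x')\rangle=0 .$$
The two conditional laws therefore agree, and (5) gives $f(x)=f(x')$.

**Part 4.** Put $M=(1+\lambda)K-A$. By (6), $M\preceq\lambda I$. For $\lambda\ge1$ we also have $M\succeq-I\succeq-\lambda I$. So for all $a,a'$,
$$(1+\lambda)D_P(a,a')-D_Q(a,a')=\lambda\|a\|^2+\lambda\|a'\|^2-2\langle a,Ma'\rangle\ge0 .$$
Thus (3) holds for separate encoders as well. ∎

**Proof of Proposition 1.** Let $m=|\mathcal X|-1$. Symmetric matrices with the given marginals form an affine space of dimension $m(m+1)/2$.

Let $\Gamma$ be the centered Gram matrix of the optimal encoder. By its exponential form, $Q$ maximizes $\mathbb E_{Q'}\Gamma-I(Q')$ over couplings $Q'$. This maximizer is interior and has a nondegenerate Hessian, so it is a smooth function of $\Gamma$. By (6), $P$ is then a smooth function of $(\Gamma,N)$.

Suppose that $\dim E=r\ge1$ and that $f(x)=f(x')$ for some $x\ne x'$. Then $E$ lies in a fixed hyperplane of the mean-zero functions. The matrix $\Gamma$ is symmetric with range $E$, and $N$ is self-adjoint and vanishes on $E$ and on constants. Such triples $(E,\Gamma,N)$ lie in a manifold of dimension
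$$r(m-1-r)+\frac{r(r+1)}2+\frac{(m-r)(m-r+1)}2=\frac{m(m+1)}2-r .$$
Its smooth image has measure zero. A finite union over $r,x,x'$ completes the proof. ∎

## D Proof for Theorem 6

The maximum is attained because the admissible Gram matrices form a compact set. Write $c_j=\frac12\|f(X)-g(S_j)\|^2=\beta-\langle f(X),g(S_j)\rangle$. Then
$$\mathcal L_\lambda^{n,\beta}=-(1+\lambda)\mathbb Ec_1-\mathbb E\log\frac1n\sum_{j=1}^ne^{-c_j}.$$

*The value.* We use the InfoNCE bound (Poole et al., 2019). It states that for any critic, the $n$-sample contrastive objective with positive pair drawn from a coupling $Q$ is at most $I(Q)$. Taking $Q=P$ gives $B\le I(X;S)$.

Now let $\lambda>1$ and $Q\in\mathcal Q_{\lambda-1}$. Draw $S_0\sim Q(\cdot|X)$, define $c_0$ as above, and put $\Sigma=\sum_{j\ge2}e^{-c_j}$. Since $c_0,c_1\ge0$,
$$e^{-c_0}+\Sigma\le e^{c_1}(e^{-c_1}+\Sigma).$$
Applying the InfoNCE bound to $(X,S_0)$ gives
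$$-\mathbb E\log\frac{e^{-c_1}+\Sigma}n\le\mathbb Ec_1+\mathbb Ec_0+I(Q)\le(1+\lambda)\mathbb Ec_1+I(Q),$$
where the last step uses $\mathbb Ec_0\le\lambda\mathbb Ec_1$. So $B\le I(Q)$, and Lemma 1 yields $B\le R((\lambda-1)/2)$.

*The first-order condition.* At a maximizer, let $\pi_j\propto e^{-c_j}$ for $1\le j\le n$. Put $J=\mathbb E\,\mathrm{KL}(\pi\|\mathrm{Unif}[n])\ge0$. Then
$$B=J+\mathbb E\sum_j\pi_jc_j-(1+\lambda)\mathbb Ec_1 .$$
For any unit-vector-valued $u$ and $v$, put $d_j=\frac12\|u(X)-v(S_j)\|^2$. The encoders $(\sqrt{1-t}\,f,\sqrt{t\beta}\,u)$ and $(\sqrt{1-t}\,g,\sqrt{t\beta}\,v)$ are admissible, and they replace $c_j$ by $(1-t)c_j+t\beta d_j$. The derivative at $t=0^+$ is nonpositive, so
$$\beta\Big(\mathbb E\sum_j\pi_jd_j-(1+\lambda)\mathbb Ed_1\Big)\le B-J. \tag{7}$$
Taking $u=v$ constant gives $J\le B$. Since $\mathrm{KL}(\pi\|\mathrm{Unif}[n])\ge\pi_1\log n-\log2$, we obtain
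$$\mathbb E\pi_1\le\frac{B+\log2}{\log n}.$$

*Retrieval among the negatives.* Take $u$ and $v$ as in Appendix B, so that $0\le d_j\le1$ and $\mathbb Ed_1\le2\epsilon_{\rm info}$. For $j\ge2$, let $U=S_j$ with probability $\pi_j/(1-\pi_1)=e^{-c_j}/\Sigma$. These probabilities do not involve $S_1$, so $U$ is a code generated from $Z_X$. By (7),
$$\mathbb E\|u(X)-v(U)\|^2\le2\,\mathbb E\sum_j\pi_jd_j+2\,\mathbb E\pi_1\le4(1+\lambda)\epsilon_{\rm info}+\frac{2B}\beta+\frac{2(B+\log2)}{\log n}.$$
Lemma 2 and data processing give the stated bounds for $Z_X$.

For a shared encoder, the upper bounds on $B$ still hold. Exchangeability given $T$ implies $u=v$, so the perturbation used in (7) preserves sharing, and the same proof applies. ∎
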